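\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsfonts,amsmath,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\zz}{{\mathbb Z}}
\newcommand{\RR}{{\mathbb R}}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\EE}{{\mathbb E}}
\newcommand{\cals}{{\mathcal S}}
\newcommand{\veps}{\varepsilon}
\newcommand{\vr}{\varrho}
\newcommand{\be}{{\mathbf e}}
\newcommand{\one}{{\mathbf 1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\title{The infinite population limits of fixation probabilities in multi-strategy Wright-Fisher games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the frequency-dependent Wright-Fisher model with two strategies, the fixation probability of $i$ mutants with a dominant strategy tends to a branching process value $1-q^i$ as the population grows. We determine what can replace this formula when there are more strategies. The process starts from residents with rational type frequencies and finitely many mutants of at most two types. For positive rational payoffs and a rational selection parameter, the limits that occur are exactly the limit-computable numbers in $[0,1)$, and one fixed game produces all of them. Selection in this game does not depend on the population size, but it may be arbitrarily weak. For a single mutant in the same game, deciding whether the fixation probability stays bounded away from zero is $\Sigma^0_2$-complete. Under strong selection this question is undecidable even in a dominance-solvable game whose solution is the mutant's strategy. The games are specially constructed and have many strategies; we make no claim about generic payoffs.
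\end{abstract}

\section{Introduction}
\label{intro}
Evolutionary game theory in finite populations measures the success of a strategy by its fixation probability, the chance that a few individuals who use it become the ancestors of everyone. For non-overlapping generations the standard model is the Wright-Fisher process of Imhof and Nowak \cite{IN}. No closed formula is known for its fixation probabilities, so one looks for bounds and for limits as the population size $N$ grows.

Chumley, Aydogmus, Matzavinos and Roitershtein \cite{CAMR} found both for two strategies, one of which is dominant. Using a method of Moran \cite{Moran}, they placed the fixation probability of $i$ mutants between two exponential expressions, and they proved that it converges to the value $1-q^i$ given by Haldane's branching process \cite{Haldane}. For the related Moran process, the large population asymptotics of two-strategy games were worked out in \cite{AS}. Much less is known for three or more strategies. Ferreira and Neves \cite{FN} obtain coupling bounds for the Moran process and point to a complete classification as a goal. Roitershtein, Rastegar, Chapkin and Ivanov \cite{RRCI} identify the first type to be lost in a class of multi-type Wright-Fisher models.

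In this paper we ask which numbers can take the place of $1-q^i$ in a general game, and whether some criterion tells when a mutant can take over a large population with positive probability. For rational data the fixation probabilities form a computable sequence of rational numbers. We show that, once two mutant types are allowed, this is the only restriction on a limit in $[0,1)$. We also show that for a single mutant no algorithmic criterion exists, and we find the exact degree of unsolvability of the problem. In our main example the mutants are fitter than every resident type along the whole deterministic trajectory of the residents. They become established in the classical way, and the complexity lies in what happens after they become common.

The closest earlier results concern deterministic dynamics. Andrade, Frongillo and Piliouras \cite{AFP} proved that the continuous-time replicator equation can simulate a universal Turing machine. A recent preprint of Hirota \cite{Hirota} treats noncomputable basin probabilities in replicator dynamics, and also uses counters and games with a unique Nash equilibrium. For stochastic models, computing fixation probabilities of games on graphs is known to be hard \cite{ICN}, and well-mixed chemical reaction networks can perform universal computation \cite{SCWB}. None of these results describes the limit $N\to\infty$ of a fixation probability. Here the outcome is decided after about $\log N$ generations, by a computation that has to survive sampling noise and the possible loss of rare types. The idea of characterizing the values of a dynamical invariant by computability is familiar from the work of Hochman and Meyerovitch \cite{HM}.

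Section~\ref{model} defines the model. Section~\ref{results} states the results and explains the mechanism, and Section~\ref{conclusion} draws conclusions. The proofs are in Section~\ref{proofs}. The Appendix treats dominance-solvable games.

\section{Mathematical model}
\label{model}
We consider a symmetric game with $d$ strategies and positive payoffs $a_{jl}$, and a selection parameter $w\in(0,1]$. Let $X_j(t)$ be the number of individuals of type $j$ in generation $t\in\zz_+$, so that $\sum_jX_j(t)=N$. In state $X$, an individual of type $j$ has fitness
\[
f_j(X)=1-w+w\,\frac{\sum_l a_{jl}X_l-a_{jj}}{N-1}.
\]
The next generation is a multinomial sample of size $N$ with probabilities proportional to $X_jf_j(X)$. For $d=2$ this is the model of \cite{IN,CAMR}. Almost surely, one type eventually occupies the whole population.

Two strategies, $A$ and $A'$, are called {\it mutant}, and the others {\it resident}. A {\it resident state} is a probability vector $x$ with positive entries indexed by the resident strategies. We start with $i\geq1$ individuals of type $A$, with $i'\geq0$ of type $A'$, and with $\lfloor (N-i-i')x_j\rfloor$ of each resident type $j$. The few remaining individuals are given the first resident type. The object of study is
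\[
p_N(x;i,i')=\PP\bigl(X_A(t)=N\mbox{ for some }t\bigr).
\]
The game, $w$, $x$, $i$ and $i'$ never depend on $N$.

The process depends only on the matrix $(1-w+wa_{jl})$ up to a constant factor. We call any such multiple $F$ a {\it fitness matrix}. For rational $w$, every positive rational matrix $F$ is the fitness matrix of a game with positive rational payoffs: take $a_{jl}=(F_{jl}/\min F-1+w)/w$. The sampling probabilities are $\Gamma_j(X/N)\bigl(1+O(1/N)\bigr)$, where
\[
\Gamma_j(x)=\frac{x_j(Fx)_j}{x\cdot Fx}
\]
is the discrete-time replicator map.

We need a few notions from computability theory \cite{Soare}. A real number is {\it limit-computable} if it is the limit of a computable sequence of rationals; no rate of convergence is required. A set is $\Sigma^0_2$ or $\Pi^0_3$ if it is defined by a decidable relation preceded by integer quantifiers $\exists\forall$ or $\forall\exists\forall$, respectively. It is {\it complete} for its class if every set in the class reduces to it by a computable map. Deciding whether a computably enumerable set is finite is $\Sigma^0_2$-complete. Consequently, deciding whether all sets in a uniformly enumerable sequence are finite is $\Pi^0_3$-complete. Both problems are strictly harder than the halting problem.

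\section{Results and discussion}
\label{results}
Section~\ref{prelim} recalls the two-strategy case and states the characterization of the limits. Section~\ref{single} concerns a single mutant. Both results follow from a limit theorem for one particular game, which is given in Section~\ref{branching}.

\subsection{Preliminary discussion}
\label{prelim}
Suppose that there are only two strategies $A$ and $B$, with $a_{AA}>a_{BA}$ and $a_{AB}>a_{BB}$. It is proved in \cite{CAMR} that for some $\rho,\theta\in(0,1)$, all large $N$ and all $0<i<N$, the fixation probability $p_N(i)$ of $i$ copies of $A$ satisfies
\begin{equation}
\label{camr}
\frac{1-\rho^i}{1-\rho^N}\leq p_N(i)\leq\frac{1-\theta^i}{1-\theta^N}.
\end{equation}
Moreover $p_N(i)\to1-q^i$, where $q\in(0,1)$ solves $q=e^{-\lambda(1-q)}$ with $\lambda=F_{AB}/F_{BB}$. With more strategies the situation is as follows.

\begin{theorem}[The possible limits]
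\label{main1}
There is an integer $d$ with the following property. For every rational $w\in(0,1]$ and every $\veps>0$ there is a game with $d$ strategies and positive rational payoffs, whose fitness matrix satisfies $\max F\leq(1+\veps)\min F$, such that:
\begin{itemize}
\item[(a)] For every computable sequence of rationals $(r_k)$ with $0<\inf r_k\leq\sup r_k<1$, there are a rational resident state $x$ and integers $i,i'\geq1$ for which
\[
\liminf_{N\to\infty}p_N(x;i,i')=\liminf_{k\to\infty}r_k,\qquad
\limsup_{N\to\infty}p_N(x;i,i')=\limsup_{k\to\infty}r_k.
\]
\item[(b)] A real number equals $\lim_{N\to\infty}p_N(x;i,i')$ for some rational $x$ and some $i,i'$ if and only if it is limit-computable and lies in $[0,1)$.
\end{itemize}
The ``only if'' part of (b) holds for every game with positive rational payoffs and rational $w$.
\end{theorem}

Thus one game has among its limits the numbers $1/2$ and $1/\pi$, and also the number whose binary digits list the halting Turing machines. It has limits that cannot be computably approximated from below or from above. By contrast, the volume of the basin of an attracting vertex of $\Gamma$ can always be computably approximated from below.

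\subsection{Invasion by a single mutant}
\label{single}
The bounds \eqref{camr} show that a single mutant with a dominant strategy has $\liminf_Np_N>0$. The next theorem shows that no algorithm recognizes this property in general.

\begin{theorem}
\label{main2}
The game in Theorem~\ref{main1} can be chosen so that, for some $q\in(0,1)$, the following also holds.
\begin{itemize}
\item[(a)] From a Turing machine one can compute a rational resident state $x$ such that $p_N(x;i,0)$ converges for every $i$. The limit is at least $1-q^i$ if the machine halts, and it is $0$ otherwise.
\item[(b)] The set of rational $x$ with $\liminf_Np_N(x;1,0)>0$ is $\Sigma^0_2$-complete.
\item[(c)] The set of triples $(x,i,i')$, with $x$ rational, for which $p_N(x;i,i')$ converges is $\Pi^0_3$-complete.
\end{itemize}
\end{theorem}

Part (a) rules out matching bounds like \eqref{camr} with computable constants. No algorithm can produce from $x$ an interval of length less than $1-q$ that contains all limit points of $p_N(x;1,0)$. It also shows that extrapolation from finite populations cannot be certified. Even when the limit exists, one cannot compute a population size beyond which $p_N(x;1,0)$ is within $(1-q)/3$ of it.

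In the setting of \eqref{camr}, $A$ is also the unique Nash equilibrium, and one might hope that this weaker property suffices. Theorem~\ref{main4} in the Appendix shows that it does not. Adding strictly dominated strategies to a game covered by \eqref{camr} can already make the problem undecidable.

\subsection{A branching process limit with a programmable threshold}
\label{branching}
Our fitness matrix is $F_{jl}=\beta^{L_{jl}}$, where $L$ is a fixed rational matrix with zero diagonal. The base $\beta>1$ is any rational number for which $F$ is rational; such numbers exist arbitrarily close to $1$. The resident strategies are a set $\cals$ of {\it machine strategies} and three more, $B$, $D$ and $G$. The matrix $L$ is
\begin{equation}
\label{table}
\begin{array}{c|cccccc}
 & l\in\cals & A & A' & B & D & G\\ \hline
j\in\cals & L_{jl} & -1 & -1 & -1 & -1 & -4R\\
A,\ A' & R & 0 & 0 & -1 & -1 & 1\\
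B & -\omega_l & 3 & 2 & 0 & -1 & -4R\\
D & -1 & 1 & 1 & -1 & 0 & -4R\\
G & -1 & -1 & -1 & 1 & -1 & 0
\end{array}
\end{equation}
The block on $\cals$ and the numbers $\omega_l\in\{1,4\}$ are defined in Section~\ref{proof-game}. The largest entry of that block is $L_*\geq1$, and $R=2\lceil L_*\rceil+21$. We write $\lg$ for the logarithm to base $\beta$, and we call $u_j=-\lg x_j$ the {\it depth} of type $j$.

While they are rare, the two mutant types behave like independent branching processes $Z_t$ and $Z'_t$, started from $i$ and $i'$. In generation $t$ the offspring law is Poisson with mean
\begin{equation}
\label{means}
\lambda_t=\frac{(Fx(t))_A}{x(t)\cdot Fx(t)},\qquad x(t)=\Gamma^t(x).
\end{equation}
For the resident states used below, $\lambda_t\geq\beta^{10}$. Then the share $\xi=\lim_t Z_t/(Z_t+Z'_t)$ exists almost surely, with the convention $0/0=0$ (Lemma~\ref{lem-bp}). Put
\[
g(\xi)=\lg\bigl(\xi\beta^3+(1-\xi)\beta^2\bigr)\in[2,3],\qquad
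\Psi(\vr)=\EE\bigl[\xi\,\one\{g(\xi)>\vr\}\bigr].
\]
Call a program $e\in\zz_+$ {\it proper} if it computes an infinite sequence of rationals $\vr_1,\vr_2,\ldots$ in $[1,4]$. We denote the lower and upper limits of this sequence by $\underline\vr$ and $\overline\vr$.

\begin{theorem}
\label{main3}
For each $\beta$ as above there is a computable map $e\mapsto x^e$ from programs to rational resident states with the following property. Let $e$ be proper, and let $x$ be a resident state with $|\lg(x_j/x_j^e)|<1$ for all $j$. Then at every point of the orbit of $x$ the mutants are at least $\beta^{10}$ times as fit as every resident type. If moreover $\underline\vr\neq3$ and $\overline\vr\neq3$, then for all $i\geq1$ and $i'\geq0$,
\[
\liminf_{N\to\infty}p_N(x;i,i')=\Psi(\overline\vr),\qquad
\limsup_{N\to\infty}p_N(x;i,i')=\Psi(\underline\vr).
\]
\end{theorem}

Here is the mechanism. The machine strategies replace one another in an order that follows the run of a counter machine. Meanwhile $D$ and $G$ sink at rate $1$, and $B$ sinks at an average rate $\vr$ chosen by the program. After about $(\lg N)/R$ generations the mutants become common, and the computation stops. Now $D$ rises at rate $1$ and $B$ at the random rate $g(\xi)$. If $D$ wins this race, it takes over for good. If $B$ wins, it is replaced by $G$, all other residents die out, and the mutants return. The two mutant types are neutral with respect to each other, so $A$ then fixes with probability $\xi$. A larger population lets the program run longer before the race.

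The piecewise linear motion of logarithmic frequencies is well known, both for replicator equations near heteroclinic cycles \cite{GH} and for stochastic population models \cite{CMT}. So is the computational power of systems with piecewise constant derivatives \cite{AMP}. Our task is to realize such a system with one fitness matrix, in such a way that the errors caused by discrete generations and by sampling never corrupt the computation.

\begin{remark}
\label{limits}
{\rm The results have the following limitations. The number of strategies is large, and we have not tried to reduce it. The construction tolerates small changes in the resident state, but it uses exact relations among the entries of $L$. The resident states are close to the boundary of the simplex and are not equilibria. Finally, Theorem~\ref{main1} and Theorem~\ref{main2}(c) use a second mutant type. We have not determined the set of limits when $i'=0$.}
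\end{remark}

\section{Conclusion}
\label{conclusion}
We have studied well-mixed Wright-Fisher populations with pairwise interactions, rational data and no recurrent mutation. For games with many strategies our results give the following picture.
\begin{enumerate}
\item With two competing mutant types, limit-computability is the only general law obeyed by an infinite population fixation probability in $[0,1)$.
\item Establishment and fixation are different problems. A mutant can be uniformly advantageous while rare, and its eventual fate can still be undecidable.
\item Making selection weak, but independent of $N$, does not change these two conclusions.
\item Under strong selection, the invasion problem remains undecidable for a mutant that plays the solution of a dominance-solvable game.
\end{enumerate}
An effective classification must therefore restrict the games or the initial states. Games with few strategies, generic games and residents at a stable equilibrium are natural cases that our results leave open.

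\section{Proofs}
\label{proofs}
Sections~\ref{proof-machine} and~\ref{proof-game} construct the counter machine and the game. Sections~\ref{proof-passage} and~\ref{proof-sim} show that the replicator map follows the machine, even when perturbed. Theorem~\ref{main3} is proved in Section~\ref{proof-main3}, and Theorems~\ref{main1} and~\ref{main2} in Section~\ref{proof-main12}. The letters $c_*$ and $C$ denote small and large positive constants that may change from line to line. In Sections~\ref{proof-machine}--\ref{proof-sim} these constants, and those in $O(\cdot)$, do not depend on the program $e$.

\subsection{The counter machine}
\label{proof-machine}
A counter machine has finitely many states and finitely many counters with values in $\zz_+$. In state $\chi$ it tests whether a specified counter $z_\chi$ is zero. The pair $s$ formed by the state and the outcome of the test is an {\it instruction}. It determines the next state, an increment in $\{-1,0,1\}$ for each counter, and an output $\omega(s)\in\{1,4\}$.

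Our machine has a distinguished counter $h$. For $n\geq0$, let $h_n$ be its value before step $n$, and let $s_n$ be the instruction executed at step $n$. Put
\[
T_n=256^{h_n},\qquad S_n=\sum_{n'\leq n}T_{n'},\qquad
\bar\omega_n=\frac1{S_n}\sum_{n'\leq n}\omega(s_{n'})T_{n'}.
\]

\begin{lemma}
\label{lem-machine}
There is a counter machine with the following property. For every proper $e$ and every $h_0\geq e+C$, it runs forever from a configuration computable from $(e,h_0)$, and:
\begin{itemize}
\item[(i)] $h_n$ is nondecreasing, no counter exceeds $h_n$, and $n\leq h_n^4$.
\item[(ii)] $T_n=o(S_n)$, and all limit points of $\bar\omega_n$ lie in $[\underline\vr,\overline\vr]$.
\item[(iii)] There are $\theta_k\to\infty$ such that $\max\{|\bar\omega_n-\vr_k|:\theta_k\leq S_n\leq10\theta_k\}\to0$.
\item[(iv)] If $\vr_k=1$ for all $k$, then the output $4$ never occurs.
\end{itemize}
\end{lemma}

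\begin{proof}
Counter machines are universal \cite{Minsky}. So there is a machine $U$ which on input $e$ computes, for $k=1,2,\ldots$, the pair $(a_k,k-a_k)$ with $a_k=\lfloor k(\vr_k-1)/3\rfloor$, and waits at least $k$ steps after the $k$-th pair.

Our machine works in blocks. In each block it first increments $h$ and a spare copy of $h$. Next it performs one step of $U$. If this completes a pair, it copies the pair into two display counters, which are initially zero. Then it repeats the following period $h$ times: move the first display counter to an empty counter and back, and do the same with the second. The spare copy of $h$ counts the periods and is restored afterwards. The output is $4$ at the steps of a period that move a unit of the first display counter, and $1$ at all other steps. This gives (iv).

The counters of $U$ grow by at most one per block, so no counter exceeds $h$. When the $k$-th pair is on display we have $k\leq2h$. A period then has $2k+O(1)$ steps with total output $2k\vr_k+O(1)$, and a block has $2hk+O(h)$ steps. Hence $n=O(h_n^3)$, and (i) follows.

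Over any initial segment of such a block, the sum of $\omega(s_n)-\vr_k$ is $O(h)$. The weighted sum of all these discrepancies up to step $n$ is therefore $O(h_nT_n)$. For large $n$ the previous block alone gives $S_n\geq c_*kh_nT_n$, and $k\to\infty$. Thus $T_n=o(S_n)$, and $\bar\omega_n$ is within $o(1)$ of the weighted average of the values displayed so far. This proves (ii).

Eventually each block has at least $200$ times the weight of the previous one, and $\vr_k$ is displayed for at least $k$ blocks. In the last of these blocks, the earlier values have relative weight $o(1)$, and $S_n$ grows by a factor greater than $10$. Take for $\theta_k$ the value of $S_n$ at the start of this block.
\end{proof}

Number the instructions $1,\ldots,I$. We encode a configuration with state $\chi$ by the numbers $Y_0=256^h$ and
\[
Y_{(\chi',\,{\rm zero})}=4^{\,h+2z_{\chi'}+2\cdot\one\{\chi'\neq\chi\}},\qquad
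Y_{(\chi',\,{\rm positive})}=4^{\,h+1+2\cdot\one\{\chi'\neq\chi\}}.
\]
The instruction to be executed is the unique minimizer of $Y_1,\ldots,Y_I$, and the other values are at least four times as large. (Letting the smallest register select the instruction is an idea from the programming language called the Waterfall Model \cite{Waterfall}.) Executing $s$ multiplies each $Y_l$, $0\leq l\leq I$, by a positive rational $\mu_l(s)$ that depends only on $l$ and $s$. Before step $n$ of the run we have $Y_0(n)=T_n$ and
\begin{equation}
\label{sizes}
4^{h_n}\leq Y_l(n)\leq16\cdot64^{h_n},\qquad 1\leq l\leq I.
\end{equation}
Let $\alpha=\frac18\min\{1,\min_{l,s}\mu_l(s)\}$.

\subsection{The machine strategies}
\label{proof-game}
Put $m=2I+1$. We use vectors $c\in\RR^{2m}$, with indices taken modulo $2m$ and unit vectors $\be_v$. The set $\cals$ consists of the pairs
\[
(v,0)\ \mbox{ with }0\leq v\leq m,\qquad (v,s)\ \mbox{ with }m\leq v\leq2m,\ 1\leq s\leq I.
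\]
Each pair has a linear form $\phi_{(v,s)}=\sigma_v+\psi_s$, where
\[
\sigma_v(c)=c_{v-m+1}+\cdots+c_{v-1},\qquad \psi_0(c)=c_0,\qquad \psi_s(c)=c_s+c_{m+s}\quad(s\geq1).
\]
It also has a velocity. For $1\leq l,s\leq I$ we set
\begin{align*}
V_{(l,0)}&=-\be_l+\alpha\,\be_{m+l}, & V_{(I+l,0)}&=-\be_{I+l}+\be_{m+I+l}+\be_{m+l},\\
V_{(m,s)}&=-\be_m+\mu_0(s)\,\be_0, & V_{(m+I+l,s)}&=-\be_{m+I+l}+\mu_l(s)\,\be_{I+l},
\end{align*}
and $V_{(v,s)}=-\be_v+\be_{v+m}$ for all remaining pairs. Thus $V_{(v,s)}$ drains coordinate $v$, fills coordinate $v+m$, and changes no coordinate outside $v,\ldots,v+m$. The table \eqref{table} is completed by
\begin{equation}
\label{defL}
L_{lj}=\phi_j(V_j)-\phi_l(V_j)\quad(j,l\in\cals),\qquad
\omega_{(v,0)}=1,\qquad \omega_{(v,s)}=\omega(s)\quad(s\geq1).
\end{equation}

Step $n$ of the machine corresponds to a {\it round}. With $s=s_n$, this is the list
\begin{equation}
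\label{round}
(1,0),\ldots,(m,0),\ (m,s),\ldots,(2m,s),\ (0,0),
\end{equation}
and the next round begins again with $(1,0)$. For consecutive strategies $j,j'$, the form $\phi_{j'}-\phi_j$ equals $c_v-c_{v-m+1}$ if the first index passes from $v$ to $v+1$. It equals $\psi_s-c_0$ for the passage from $(m,0)$ to $(m,s)$, and $c_0-\psi_s$ for the passage from $(2m,s)$ to $(0,0)$. In all cases \eqref{defL} gives
\begin{equation}
\label{signs}
L_{j'j}=1,\qquad L_{jj'}<0.
\end{equation}

We first describe an {\it ideal round}, in which $c$ moves with velocity $V_j$ until $\phi_{j'}=\phi_j$ and then switches to $V_{j'}$. It starts from
\begin{equation}
\label{start}
c_l=\bar y_l,\quad c_{I+l}=y_l\quad(1\leq l\leq I),\qquad c_m=y_0,\qquad c_{m+1}=\cdots=c_{2m}=0.
\end{equation}
We assume that $h_0$ is large and that, with $Y(-1)=Y(0)$,
\begin{equation}
\label{inv}
\frac78\leq\frac{y_l}{Y_l(n)}\leq\frac98\quad(0\leq l\leq I),\qquad
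\frac34\leq\frac{\bar y_l}{Y_l(n-1)}\leq\frac32\quad(1\leq l\leq I).
\end{equation}
The first $m-1$ moves empty $c_1,\ldots,c_{m-1}$ and make $\psi_l=\alpha\bar y_l+y_l$. This value lies between $\frac78Y_l(n)$ and $\frac{21}{16}Y_l(n)$, and it stays fixed for the rest of the round. So $\psi_s$ is less than half of every other $\psi_l$, $l\geq1$, and it is much smaller than $y_0$. Next $(m,0)$ raises $c_0$ to $\psi_s$, and $(m,s)$ drains the rest of $c_m$. The following $m-1$ moves refill $c_1,\ldots,c_{m-1}$. Finally $(2m,s)$ lowers $c_0$ to $\psi_s$, and $(0,0)$ empties it. The round ends at a point of the form \eqref{start} with the new values
\begin{equation}
\label{update}
\bar y_l'=\alpha\bar y_l+y_l,\quad y_l'=\mu_l(s)y_l\quad(1\leq l\leq I),\qquad
y_0'=\bar y_s'+\mu_0(s)(y_0-\bar y'_s).
\end{equation}

At each switch from $j$ to $j'$ we have
\begin{equation}
\label{margin}
\phi_l-\phi_j\geq c_*4^{h_n}\qquad\mbox{for all }l\in\cals\setminus\{j,j'\}.
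\end{equation}
Indeed, suppose the first index passes from $v$ to $v+1$. Then $c_{v+1},\ldots,c_{v+m}$ are at least $c_*4^{h_n}$ and the other coordinates vanish. Hence $\sigma_v=\sigma_{v+1}=0$, and every other $\sigma$ is at least $c_*4^{h_n}$. Also the current second index minimizes $\psi_0,\ldots,\psi_I$ with a gap of at least $c_*4^{h_n}$. At the other two switches the $m+1$ coordinates $c_v,\ldots,c_{v+m}$ are at least $c_*4^{h_n}$, so only $\sigma_v$ vanishes. There $\psi_0=\psi_s$ is smaller than every other $\psi_l$ by at least $c_*4^{h_n}$. The starting point \eqref{start} counts as a switch from $(0,0)$ to $(1,0)$.

\subsection{Passage from one type to the next}
\label{proof-passage}
A {\it pseudo-orbit} is a sequence $x(t)$ of positive probability vectors with
\[
x_l(t+1)=\Gamma_l(x(t))\,\beta^{\veps_l(t)},\qquad \sum_t\max_l|\veps_l(t)|\leq1.
\]
A finite pseudo-orbit can be made infinite by iterating $\Gamma$. In the next lemma $L$ is any matrix with zero diagonal. The constants depend only on $\beta$, the number of types, and upper and lower bounds for the nonzero values of $|L_{jl}|$.

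\begin{lemma}
\label{lem-passage}
For every sufficiently small $\delta>0$ there is $C_0$ with the following property. Let $L_{j'j}>0>L_{jj'}$, and let $x(t)$ be a pseudo-orbit with $x_j(0)\geq1-\delta$. Put $\Delta=u_{j'}(0)/L_{j'j}$, and suppose that
\begin{equation}
\label{hyp}
\Delta\geq C_0,\qquad u_l(0)-L_{lj}\Delta\geq2\lg\Delta\quad\mbox{for all }l\neq j,j'.
\end{equation}
Then the first time $t'$ with $x_{j'}(t')\geq1-\delta$ satisfies $t'=\Delta+O(1)$. For all $t\leq t'$ and all $l$,
\[
u_l(t)=u_l(0)-L_{lj}t+O(1),\qquad x_j(t)+x_{j'}(t)\geq\tfrac12.
\]
Moreover $\sum_{t\leq t'}\bigl(1-x_j(t)\bigr)=O(1)$.
\end{lemma}

\begin{proof}
Let $\zeta_l=x_l/x_j$ and $\zeta=\sum_{l\neq j}\zeta_l$. There is $C_1\geq1$ such that
\[
\bigl|\lg\bigl((Fx)_l/(Fx)_j\bigr)-L_{lj}\bigr|\leq C_1\zeta
\]
for all $x$. Hence, as long as $C_1\sum_{v<t}\zeta(v)\leq1$, we have
\begin{equation}
\label{boot}
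\bigl|\lg\zeta_l(t)-\lg\zeta_l(0)-L_{lj}t\bigr|\leq3.
\end{equation}
Let $t''=\lfloor\Delta-C_2\rfloor$, and suppose that \eqref{boot} holds up to some $t\leq t''$. In $\sum_{v\leq t}\zeta(v)$, the types with $L_{lj}<0$ contribute $O(\delta)$, and $j'$ contributes $O(\beta^{-L_{j'j}C_2})$. By \eqref{hyp}, the remaining types contribute $O(\Delta\cdot\Delta^{-2})$. We take $\delta$ small, $C_2$ large and then $C_0$ large, so that the total is at most $1/C_1$. By induction, \eqref{boot} holds up to $t''$, and $\sum_{v\leq t''}\zeta(v)\leq1$. In particular $x_j\geq1/2$ up to $t''$.

At time $t''$ we have $\zeta_{j'}\geq c_*$, while $x_l=O(\Delta^{-2})$ for $l\neq j,j'$. The second bound persists for any bounded number of further steps. During these steps
\[
\frac{(Fx)_{j'}}{(Fx)_j}\geq\min\{F_{j'j},1/F_{jj'}\}-O(\Delta^{-2})\geq1+c_*.
\]
So $\zeta_{j'}$ exceeds $2/\delta$ after a number of steps that does not depend on $C_0$. For $C_0$ large, $x_{j'}\geq1-\delta$ by then. Thus $t'=t''+O(1)$, and all assertions follow.
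\end{proof}

We now fix $\delta<1/4$ so that the lemma applies to the resident block of \eqref{table}. It should also apply to \eqref{table} with $A$ and $A'$ merged into one type $M$, for any value of $L_{BM}$ in $[2,3]$. Finally we require, for $j\in\{D,G\}$ and all $l$, that
\begin{equation}
\label{near}
\Bigl|\lg\frac{(Fx)_l}{x\cdot Fx}-L_{lj}\Bigr|\leq\frac14\qquad\mbox{whenever }x_j\geq1-2\delta.
\end{equation}

\subsection{The residents follow the machine}
\label{proof-sim}
Given $e$, let $h_0=e+C_3$, where $C_3$ is a sufficiently large integer that depends only on $L$ and $\beta$. Let $c^0$ be the point \eqref{start} with $y_l=Y_l(0)$ and $\bar y_l=Y_l(0)$. Fix an integer $K$ with $d\beta^{1-K}\leq\delta$. We define $x^e$ by normalizing the weights
\[
1\ \mbox{ for }(1,0),\qquad \beta^{-K-\phi_l(c^0)}\ \mbox{ for the other }l\in\cals,\qquad \beta^{-K}\ \mbox{ for }B,D,G.
\]
This rational vector is computable from $e$, whether or not $e$ is proper.

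\begin{proposition}
\label{prop-sim}
Let $e$ be proper, and let $x(t)$ be a pseudo-orbit of the resident game with $|\lg(x_j(0)/x^e_j)|<1$ for all $j$. Then $\sum_{j\in\cals}x_j(t)\geq1/2$ for all $t$. For large $t$ there is $n=n(t)$ with $S_n\leq t\leq3S_n$ such that
\begin{gather*}
u_B(t)=\bar\omega_nt+o(t),\qquad u_D(t)=t+o(t),\qquad u_G(t)=t+o(t),\\
\max_{j\in\cals}u_j(t)=o(t),\qquad \sum_{v\leq t}\Bigl(1-\max_{j\in\cals}x_j(v)\Bigr)=o(t).
\end{gather*}
For fixed $e$ these estimates are uniform over all such pseudo-orbits.
\end{proposition}

\begin{proof}
Let $j_0,j_1,\ldots$ be the concatenation of the lists \eqref{round}. We construct times $0=t_0<t_1<\cdots$ with $x_{j_\nu}(t_\nu)\geq1-\delta$ by applying Lemma~\ref{lem-passage} repeatedly. We say that $j_\nu$ {\it leads} during the {\it epoch} $[t_\nu,t_{\nu+1})$. Suppose that $t_\nu$ has been constructed, and that $j_\nu$ belongs to round $n$. In view of \eqref{signs}, put
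\[
\Delta_\nu=u_{j_{\nu+1}}(t_\nu),\qquad c^{\nu+1}=c^\nu+\Delta_\nu V_{j_\nu},\qquad
\tilde u_l=u_l(t_\nu)-L_{lj_\nu}\Delta_\nu.
\]
We have to verify \eqref{hyp}.

For $l,l'\in\cals$, the difference $u_l-u_{l'}$ initially equals $(\phi_l-\phi_{l'})(c^0)+O(1)$. By \eqref{defL} and Lemma~\ref{lem-passage}, the two quantities change by the same amount, up to $O(1)$, in each completed epoch. Since $\tilde u_{j_\nu}=O(1)$, we get
\begin{equation}
\label{track}
\tilde u_l=(\phi_l-\phi_{j_\nu})(c^{\nu+1})+O(\nu+1),\qquad l\in\cals.
\end{equation}
As $\tilde u_{j_{\nu+1}}=0$, the switching equation $\phi_{j_{\nu+1}}=\phi_{j_\nu}$ holds at $c^{\nu+1}$ up to $O(\nu+1)$.

When the first index passes from $v$ to $v+1$, this equation reads $c_v=c_{v-m+1}+O(\nu+1)$. Coordinate $v-m+1$ has not changed since it was last drained, or it still has its initial value $0$. So the residue left in a drained coordinate differs from an earlier residue by $O(\nu+1)$. All residues up to round $n$ are therefore $O((n+1)^2)$. The constant here comes from Lemma~\ref{lem-passage} and the initial condition, and it does not grow in the course of the induction.

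Let $\bar y_l(n)$ and $y_l(n)$ be the coordinates $1,\ldots,m$ at the start of round $n$, named as in \eqref{start}, and assume that they satisfy \eqref{inv}. A round has $2m+2$ epochs, and by \eqref{signs} each $\Delta_\nu$ is determined by its switching equation. Hence the points $c^\nu$ of round $n$ are within $O((n+1)^2)=O(h_n^8)$ of the switching points of the ideal round started from these values. By \eqref{margin} and \eqref{track}, for $C_3$ large,
\begin{equation}
\label{actual}
\tilde u_l\geq c_*4^{h_n}\quad(l\in\cals\setminus\{j_\nu,j_{\nu+1}\}),\qquad
c_*4^{h_n}\leq\Delta_\nu\leq C\,256^{h_n}.
\end{equation}
The lower bound on $\Delta_\nu$ uses \eqref{margin} at the previous switch. For $l\in\{B,D,G\}$ we have $\tilde u_l\geq\Delta_\nu$. Thus \eqref{hyp} holds, and Lemma~\ref{lem-passage} gives $t_{\nu+1}$.

It remains to propagate \eqref{inv}. The relations \eqref{update} hold up to $O(h_n^8)$. So each ratio $y_l(n)/Y_l(n)$, $0\leq l\leq I$, changes in round $n$ by $O(h_n^84^{-h_n})$. By Lemma~\ref{lem-machine}(i), the sum of all these changes is at most $C\sum_{h\geq h_0}h^{12}4^{-h}$, which is less than $1/8$ for $C_3$ large. The ratios start at $1$, so the first part of \eqref{inv} persists. The second part follows from $\frac78Y_l(n)\leq\alpha\bar y_l+y_l\leq\frac{21}{16}Y_l(n)$. This completes the induction. It also shows that $y_0(n)/T_n$ converges, uniformly over pseudo-orbits, to some $\gamma\in[\frac78,\frac98]$.

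In round $n$ the strategies $(m,s_n)$ and $(2m,s_n)$ lead for $y_0(n)+O(64^{h_n})$ and $y_0(n+1)+O(64^{h_n})$ generations, respectively. By \eqref{sizes}, all other epochs last $O(64^{h_n})$ generations. The rounds up to $n$ in which $h$ increases have total length $O(T_n)=o(S_n)$. Therefore, for $t$ in round $n$,
\[
t=(2\gamma+o(1))S_n,\qquad u_B(t)=(2\gamma\bar\omega_n+o(1))S_n.
\]
Only $O(n+1)=o(t)$ epochs have begun by time $t$, and the depths of the machine strategies are $O(T_n)=o(t)$. The remaining assertions follow by summing the estimates of Lemma~\ref{lem-passage}.
\end{proof}

\subsection{Proof of Theorem~\ref{main3}}
\label{proof-main3}
By Proposition~\ref{prop-sim}, the machine strategies have total frequency at least $1/2$ along the orbit of $x$. By Jensen's inequality the mutants have fitness at least $\beta^{(R-1)/2}\geq\beta^{L_*+10}$ there. Every resident type has fitness at most $\beta^{L_*}$. This proves the first assertion, and it gives $\beta^{10}\leq\lambda_t\leq C$. Let $q<1$ be the extinction probability of a Galton-Watson process with Poisson offspring of mean $\beta^{10}$.

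\begin{lemma}
\label{lem-bp}
The process $Z_t$ dies out with probability $q_x^i$, for some $q_x\leq q$. The limit $W=\lim_tZ_t/(\lambda_0\cdots\lambda_{t-1})$ exists, is almost surely positive on survival, and has no atoms in $(0,\infty)$. Hence $\xi$ exists, and $\Psi$ is nonincreasing and continuous except at $3$. Moreover $\Psi=0$ on $[3,\infty)$, and
\begin{equation}
\label{range}
\Psi(\vr)=\frac{i}{i+i'}\bigl(1-q_x^{i+i'}\bigr)\quad(\vr\leq2),\qquad
\Psi(3-)=(1-q_x^i)\,q_x^{i'}.
\end{equation}
\end{lemma}

\begin{proof}
The first claim follows by comparing offspring laws. The normalized process is a martingale bounded in $L^2$, and Chebyshev's inequality gives $\PP(W=0\mid Z_t=z)=O(1/z)$ uniformly in $t$. From state $z$ the process dies at once with probability at least $\exp(-Cz)$. So $Z_t\to\infty$ on survival, and then $W>0$.

Given $Z_t=z$, the limit $W$ is a sum of $z$ independent, identically distributed nonnegative terms. Each vanishes with a probability in $[\exp(-C),q]$. Write each term as a Bernoulli variable times an independent positive variable, and condition on the positive variables. The sets of indices that give a prescribed sum form an antichain. By Lubell's inequality \cite{Lubell}, its probability is at most the largest atom of the binomial law, which is $O(z^{-1/2})$. Letting $t\to\infty$ shows that $W$ has no positive atoms.

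The same holds for the independent limit $W'$ of $Z'$. So $\xi=W/(W+W')$ has no atoms in $(0,1)$. The first formula in \eqref{range} holds because the $i+i'$ initial mutants are exchangeable. The second one is $\PP(\xi=1)$.
\end{proof}

The rows of $A$ and $A'$ agree. Given the present state and the total number of mutants in the next generation, the number of type $A$ is therefore binomial, with success probability equal to the current share of $A$ among the mutants. This share, frozen if the mutants die out, is a martingale. Consequently, from any state in which the share is $\xi_0$,
\begin{equation}
\label{share}
\xi_0-\PP(\mbox{the mutants die out})\leq\PP(A\mbox{ fixes})\leq\xi_0.
\end{equation}
Put $\ell=(\lg N)/R$. Below, ``with high probability'' means with probability tending to $1$ as $N\to\infty$.

\medskip\noindent
{\bf Step 1: the first generations.}
For fixed $t$, the resident frequencies converge in probability to $\Gamma^t(x)$, and the mutant counts up to time $t$ converge in law to those of $(Z,Z')$. This follows by induction from the law of large numbers and the Poisson limit theorem. By a diagonal argument and Lemma~\ref{lem-bp}, we can let $\tau_0=\tau_0(N)\leq\ln\ln N$ tend to infinity so slowly that the following holds. The share $\xi_N$ of $A$ among the mutants at time $\tau_0$, with $0/0=0$, converges in law to $\xi$. Moreover, with high probability:
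\begin{itemize}
\item the composition of the residents up to $\tau_0$ is a pseudo-orbit with total error $o(1)$;
\item at time $\tau_0$ each resident count is at least $\sqrt N$, and each mutant count is either zero or in $[\beta^{\tau_0},\ln N]$.
\end{itemize}
If $\xi_N=0$, then $A$ is lost. Assume from now on that $\xi_N>0$, and discard $A'$ if it is extinct.

\medskip\noindent
{\bf Step 2: removing the noise.}
Let $b_t=\min\{\beta^t,\sqrt N\}$. If $X_j(t)\geq b_t$, Chebyshev's inequality gives
\[
X_j(t+1)=N\,\Gamma_j(X(t)/N)\bigl(1+O(b_t^{-1/4})\bigr),
\]
except with conditional probability $O(b_t^{-1/2})$. Both $b_t^{-1/4}$ and $b_t^{-1/2}$ have sum $o(1)$ over $\tau_0\leq t\leq\ln^2N$. So we may assume that no exception occurs in this range.

Put $x(t)=X(t)/N$ up to and including the first $t\geq\tau_0$ at which some count is below $b_t$ or $t\geq\ln^2N$. After that, continue $x(t)$ by iterating $\Gamma$. From $\tau_0$ on, this is a pseudo-orbit with total error $o(1)$. Along it the share of $A$ among the mutants is $\xi_N+o(1)$, and each mutant type has share at least $c_*/\ln N$. We analyze this sequence in Steps 3 and 4, and then check that it agrees with $X(t)/N$ for as long as we need it.

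\medskip\noindent
{\bf Step 3: the mutants become common.}
Write $x_M=x_A+x_{A'}$, and let $\tau_1$ be the first time after $\tau_0$ with $x_M\geq\ln^{-3}N$. Up to $\min\{\tau_1,\ln^2N\}$, the mutants perturb the residents by a total of $O(1/\ln N)$. So Proposition~\ref{prop-sim} applies to the composition of the residents up to that time. Its last estimate gives
\[
\lg x_M(t)=-\lg N+Rt+o(t)+O(\ln\ln N),
\]
and hence $\tau_1=(1+o(1))\ell$.

At time $\tau_1$ the depths of $B$, $D$ and $G$ are at least $\ell/2$, so their frequencies remain $o(1)$ for the next $O(\ln\ln N)$ generations. During that time, by \eqref{table}, the mutants are at least $\beta-o(1)$ times as fit as every machine strategy. Hence $x_M\geq1-\delta$ at a time $\tau_2=\tau_1+O(\ln\ln N)$. Depths change by $O(1)$ per generation. With $\vr^{(N)}=\bar\omega_{n(\tau_1)}\in[1,4]$, we therefore have at time $\tau_2$, up to errors $o(\ell)$,
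\begin{equation}
\label{depths}
u_B=\vr^{(N)}\ell,\qquad u_D=u_G=\ell,\qquad u_j=0\quad(j\in\cals).
\end{equation}

\medskip\noindent
{\bf Step 4: the race.}
After $\tau_2$ the share of $A$ among the mutants varies by $O(N^{-c_*})$. Up to time $\ln^2N$ we may therefore merge the mutants into one type $M$, with $L_{BM}=g(\xi_N)+o(1)$, and still have a pseudo-orbit. Fix $\eta>0$.

Suppose that $g(\xi_N)\leq\vr^{(N)}-\eta$. By \eqref{depths}, Lemma~\ref{lem-passage} applies with $j=M$, $j'=D$ and $\Delta=(1+o(1))\ell$. So $x_D$ reaches $1-\delta$.

Suppose instead that $g(\xi_N)\geq\vr^{(N)}+\eta$, and put $\vartheta=\vr^{(N)}/g(\xi_N)\in[\frac13,1-\frac\eta3]$. The lemma applies with $j=M$, $j'=B$ and $\Delta=(\vartheta+o(1))\ell$. It then applies again with $j=B$, $j'=G$ and $\Delta=(1+\vartheta+o(1))\ell$. So $x_G$ reaches $1-\delta$, and at that time $\ell\leq u_M\leq3\ell$.

In both cases let $\tau_3$ be the first time at which $x_D$ or $x_G$ is at least $1-\delta$. By Lemma~\ref{lem-passage} it is the time just described, and $\tau_3=O(\ln N)$. Between $\tau_0$ and $\tau_1$ each mutant type grows by a factor of at least $\beta$ per generation. The depths of the residents on $[\tau_0,\tau_3]$, and of the mutant types on $[\tau_1,\tau_3]$, are at most $5\ell\leq\frac14\lg N$. So $Nx_j(t)\geq b_t$ for all $j$ and $\tau_0\leq t\leq\tau_3$. Consequently $x(t)=X(t)/N$ up to $\tau_3$. We continue by the strong Markov property at the first time at which $X_D$ or $X_G$ reaches $(1-\delta)N$.

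\medskip\noindent
{\bf Step 5: absorption.}
In the first case let $J=N-X_D$. While $J\leq\delta N$, its next value is binomial with mean at most $\beta^{-1/2}J$, by \eqref{near}. It exceeds $\delta N$ with probability $O(1/N)$. So with high probability $J$ reaches zero within $O(\ln N)$ generations, and $A$ is lost.

In the second case let $J$ be the number of residents not of type $G$. Suppose that $J\leq\delta N$ and that the number of mutants is in $[\sqrt N,\delta N]$. By \eqref{near}, the next value of $J$ has mean at most $\beta^{1-4R}J$. Except with probability $O(N^{-1/2})$, it is at most $\delta N$, and the number of mutants is multiplied by a factor in $[1,\beta^{3/2}]$. Since initially $\ell\leq u_M\leq3\ell$, these conditions persist for $\lfloor\ell/2\rfloor$ generations with high probability. The probability that $J>0$ at the end is at most
\[
N\beta^{(1-4R)\lfloor\ell/2\rfloor}+o(1)=o(1).
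\]
Only $G$ and at least $\sqrt N$ mutants then remain. The mutants, counted together, play a dominant strategy against $G$, so by \eqref{camr} they take over with high probability. By \eqref{share}, the conditional probability at time $\tau_3$ that $A$ fixes is $\xi_N+o(1)$.

\medskip\noindent
{\bf Step 6: the limits.}
Suppose that along some sequence of population sizes $\vr^{(N)}$ lies within $o(1)$ of a fixed interval $[\vr_-,\vr_+]$. Steps 4 and 5, together with the upper bound in \eqref{share} at time $\tau_0$, give
\[
\EE\bigl[\xi_N\one\{g(\xi_N)>\vr_++2\eta\}\bigr]-o(1)\leq p_N\leq
\EE\bigl[\xi_N\one\{g(\xi_N)\geq\vr_--2\eta\}\bigr]+o(1).
\]
Let $N\to\infty$ and then $\eta\to0$. If $\vr_\pm\neq3$, all limit points of $p_N$ along the sequence lie in $[\Psi(\vr_+),\Psi(\vr_-)]$.

By Lemma~\ref{lem-machine}(ii), the interval $[\underline\vr,\overline\vr]$ works for the full sequence. Next choose $N_k$ with $(\lg N_k)/R\sim5\theta_k$. Since $S_n\leq\tau_1\leq3S_n$ for $n=n(\tau_1)$, Lemma~\ref{lem-machine}(iii) gives $\vr^{(N_k)}=\vr_k+o(1)$. Along suitable subsequences of $(N_k)$ we can thus take $\vr_-=\vr_+=\overline\vr$, or $\vr_-=\vr_+=\underline\vr$. So both $\Psi(\overline\vr)$ and $\Psi(\underline\vr)$ are limit points of $p_N$. \qed

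\subsection{Proofs of Theorems~\ref{main1} and~\ref{main2}}
\label{proof-main12}
We use the game \eqref{table}, with $\beta$ so close to $1$ that $\max F\leq(1+\veps)\min F$. The number of strategies does not depend on $\beta$.

\begin{proof}[Proof of Theorem~\ref{main1}]
(a) Choose $i'$ and then $i$ so that
\[
q^{i'}<\inf_kr_k,\qquad \frac{i}{i+i'}\bigl(1-q^{i+i'}\bigr)>\sup_kr_k.
\]
We want a program $e$ with $\Psi(\vr_k)-r_k\to0$. The function $\Psi=\Psi_e$ itself depends on $e$, through $x^e$, so we use a fixed point argument.

For any $e$, proper or not, the means \eqref{means} along the orbit of $x^e$ are rationals computable from $e$. Let $\Psi_{e,k}$ be defined like $\Psi_e$, with $Z_k/(Z_k+Z'_k)$ in place of $\xi$. For rational $\vr$ we can compute a rational $\widehat\Psi_{e,k}(\vr)$ within $1/k$ of $\Psi_{e,k}(\vr)$. Let $\vr(e,k)$ be the first point of $\{2,2+\frac1k,\ldots,3-\frac1k\}$ that minimizes $|\widehat\Psi_{e,k}-r_k|$. This is a total computable function of $(e,k)$. Kleene's recursion theorem \cite{Soare} gives a program $e$ that computes the sequence $\vr_k=\vr(e,k)$. In particular, $e$ is proper.

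Replace the values of $\Psi_{e,k}$ and $\Psi_e$ at $3$ by their left limits. By Lemma~\ref{lem-bp}, $\Psi_{e,k}\to\Psi_e$ pointwise on $[2,3]$. At the point $3$ this is the statement $\PP(Z_k>0=Z'_k)\to\PP(\xi=1)$. The functions are monotone and the limit is continuous, so the convergence is uniform. By \eqref{range}, $\Psi_e(2)>\sup r_k$ and $\Psi_e(3-)<\inf r_k$. It follows that $\Psi_e(\vr_k)-r_k\to0$ and that $\overline\vr<3$. Hence $\Psi_e(\overline\vr)=\liminf r_k$ and $\Psi_e(\underline\vr)=\limsup r_k$, and Theorem~\ref{main3} gives the claim with $x=x^e$.

(b) A limit-computable number in $(0,1)$ is the limit of a sequence as in (a). The number $0$ is obtained from Theorem~\ref{main3} with $\vr_k=4$ for all $k$. Conversely, for any game with rational data, $p_N$ is found by solving a nonsingular rational linear system. So $(p_N)$ is a computable sequence of rationals. Also, $A$ is lost in the first generation with probability bounded away from zero, so a limit is less than $1$.
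\end{proof}

\begin{proof}[Proof of Theorem~\ref{main2}]
For $i'=0$, Lemma~\ref{lem-bp} gives $\Psi(1)=1-q_x^i\geq1-q^i$ and $\Psi(4)=0$.

(a) Let $\vr_k=1$ if the Turing machine halts within $k$ steps, and $\vr_k=4$ otherwise. Apply Theorem~\ref{main3}.

(b) The condition says that there is $k$ such that $p_N\geq1/k$ for all $N\geq k$, so it is $\Sigma^0_2$. Given a computably enumerable set, let $\vr_k=4$ if a new element appears at stage $k$, and $\vr_k=1$ otherwise. By Theorem~\ref{main3}, $\liminf p_N>0$ exactly when the set is finite.

(c) The Cauchy criterion is $\Pi^0_3$. Take uniformly enumerable sets $E_1,E_2,\ldots$, and enumerate them so that at most one new element appears at each stage, and none at even stages. Let $r_k=\frac14+2^{-j-1}$ if stage $k$ adds an element to $E_j$, and $r_k=\frac14$ otherwise. This sequence converges exactly when all the sets are finite. The recursion theorem is effective, and the same $i,i'$ serve for all these sequences. So the proof of Theorem~\ref{main1}(a) gives the required reduction.
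\end{proof}

\section{Appendix: dominance-solvable games}
\label{appendix}
In this section there is only one mutant type $A$, and we write $p_N(x;i)$ for its fixation probability. We use the observation of Dekel and Scotchmer \cite{DS} that the discrete replicator map need not eliminate a strategy dominated by a mixed strategy. Selection is not weak here.

\begin{theorem}
\label{main4}
For every rational $w\in(0,1]$ there are a game on $\cals\cup\{A,B\}$ with positive rational payoffs and a number $q<1$ such that:
\begin{itemize}
\item[(i)] Every strategy in $\cals$ is strictly dominated by $\frac12A+\frac12B$, and $A$ strictly dominates $B$ in the remaining $2\times2$ game. In particular, $A$ is the unique Nash equilibrium, and it is strict.
\item[(ii)] From a Turing machine one can compute a rational resident state $x$ such that $p_N(x;i)$ converges for every $i$. The limit is $0$ if the machine halts, and at least $1-q^i$ otherwise.
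\end{itemize}
\end{theorem}

\begin{proof}
Keep the block \eqref{defL} and take $\beta\geq2$. Put $R_0=\lceil L_*\rceil+2$ and $R=20R_0$. Call a machine strategy {\it marked} if it is $(m,s)$ with $s\geq1$ and $\omega(s)=4$. Set $L_{AB}=1$, $L_{BA}=-1$ and, for $j\in\cals$,
\[
L_{jA}=L_{jB}=-2,\qquad
(L_{Aj},L_{Bj})=\begin{cases}(-3R,\ R_0)&\mbox{if $j$ is marked},\\ (R,\ -3R_0)&\mbox{otherwise}.\end{cases}
\]
Since $\frac12\beta^{R_0}>\beta^{L_*}$, part (i) holds.

Choose $\delta$ for this matrix, with \eqref{near} required for $j=A$. Define $x^e$ as before, but give $B$ the weight $\beta^{-K-3R_0T_0}$. The induction in the proof of Proposition~\ref{prop-sim} needs only one new check, namely \eqref{hyp} for $B$ when a marked strategy leads. Suppose that $u_B\geq2R_0y_0(n)$ at the start of round $n$, which is true for $n=0$. During the round $B$ rises by at most $R_0y_0(n)+O(h_n^8)$, so \eqref{hyp} holds. It then sinks by $3R_0y_0(n+1)+O(64^{h_n})$ while $(2m,s_n)$ leads, which restores the assumption. So the residents follow the machine as before, and $u_B(t)\leq(3R_0+o(1))t$.

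Let $\vr_k=4$ if the Turing machine halts within $k$ steps, and $\vr_k=1$ otherwise. Take $x=x^e$ for this program.

Suppose that the machine halts. Then $\bar\omega_n\to4$, so marked strategies lead during a fraction of the time that tends to $1/2$. Hence $t^{-1}\lg(\lambda_0\cdots\lambda_{t-1})\to-R$, and $\EE Z_t\to0$. Since $\limsup_Np_N\leq\PP(Z_t>0)$ for every $t$, we get $p_N\to0$.

Suppose that it does not halt. By Lemma~\ref{lem-machine}(iv), no marked strategy ever leads. By Lemma~\ref{lem-passage} the unmarked machine strategies always have total frequency at least $1/2$, so $\lambda_t\geq\frac12\beta^{R-R_0}\geq\beta^{10}$, and Lemma~\ref{lem-bp} applies. By \eqref{actual} and Lemma~\ref{lem-passage}, the marked strategies have depth at least $c_*4^{h_n}\geq t^{1/5}$ at all large times $t$. The same lower bound holds for $B$.

Steps 1--3 of Section~\ref{proof-main3} now apply, with $B$ and the marked strategies as the types that remain negligible for $O(\ln\ln N)$ generations after $\tau_1$. All resident depths up to $\tau_2$ are at most $(3R_0+o(1))\ell<\frac14\lg N$, so the pseudo-orbit agrees with the process. Thus, outside an event of probability $o(1)$, $A$ reaches frequency $1-\delta$ whenever it survives to time $\tau_0$. It then fixes with high probability, by the argument given for $D$ in Step 5. Hence $p_N(x;i)\to1-q_x^i\geq1-q^i$.
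\end{proof}

\end{document}
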